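# Shrinking Extragradient Methods for Equilibrium and Fixed Point Problems with a Fixed Number of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $m$ problems in a real Hilbert space, each of which is a pseudomonotone equilibrium problem or the fixed point problem of a quasi-nonexpansive mapping. Instead of a common solution, we assume only that some point solves all but $r$ unspecified problems. Under convexity and norm-topology continuity assumptions, a cyclic and a parallel shrinking algorithm converge strongly to the nearest such point whenever it is unique. Without uniqueness, a parameter $\theta>0$ gives strong convergence to such a point whose distance from the starting point is minimal up to the factor $1+\theta$. Let $R$ bound the minimal distance, let $\tau=R/\varepsilon\ge1$, and let $r\le s<m$. The parallel algorithm finds a point at which at most $s$ residuals exceed $\varepsilon$ within
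$$O_r\Big(m\tau^2\Big(1+\frac{\min\{m,\tau\}}{s+1}\Big)^r\Big)$$
operator evaluations. For fixed $r$, this order is optimal among deterministic methods in infinite dimension, provided that $m\ge4(s+1)$ and $\tau\ge10(r+1)^{3/2}$.

**Keywords:** equilibrium problem; quasi-nonexpansive mapping; shrinking method; outliers; evaluation complexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [1] asks for $x^*\in C$ with
$$f(x^*,y)\ge0,\quad\forall y\in C. \tag{1}$$
Its solution set is written $EP(f,C)$. For a pseudomonotone bifunction of Lipschitz type, Tran et al. [2] studied the extragradient step, which sends $x$ to $z$ by
$$\begin{cases}y=\operatorname{argmin}\{\rho f(x,v)+\frac12\|v-x\|^2:v\in C\},\\ z=\operatorname{argmin}\{\rho f(y,v)+\frac12\|v-x\|^2:v\in C\}.\end{cases} \tag{2}$$

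For fixed point problems, Takahashi et al. [3] obtained strong convergence by accumulating half-spaces. Given a point $u_k$ that is no farther than $x_k$ from any solution, their shrinking projection method sets
$$\begin{cases}C_{k+1}=\{v\in C_k:\|v-u_k\|\le\|v-x_k\|\},\\ x_{k+1}=P_{C_{k+1}}(x_0).\end{cases} \tag{3}$$

Hieu et al. [4] considered finitely many bifunctions and nonexpansive mappings, with the common solution set
$$S=\bigcap_{i=1}^N EP(f_i,C)\cap\bigcap_{j=1}^M Fix(T_j).$$
Khonchaliew et al. [5] combined (2) and (3) in a cyclic algorithm, CSEM, and a parallel algorithm, PSEM. They proved that both converge strongly to $P_S(x_0)$ under the following hypotheses. The set $S$ is nonempty. Every $T_j$ is quasi-nonexpansive, with $\mathrm{Id}-T_j$ demiclosed at $0$. Every $f_i$ is pseudomonotone, jointly weakly continuous, of Lipschitz type, and convex and subdifferentiable in its second variable.

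Later work has relaxed hypotheses of this kind. For one bifunction with a Minty solution, Deng et al. [6] need neither monotonicity nor a Lipschitz-type condition, and Dinh et al. [7] also dispense with joint weak continuity. Uba [8] treats countable families. All these results need a point that survives every cut, and one wrong member of the family can destroy this property. For example, take $C=\mathbb R$, $f_1=0$, $T_1=T_2\equiv1$, $T_3\equiv-1$ and $x_0=0$. The cyclic form of (3) gives $x_1=1/2$, $x_2=3/4$ and $C_3=\emptyset$.

This paper therefore replaces $S$ by
$$S^{(r)}=\{x\in C: x\text{ solves all but at most }r\text{ of the }m=N+M\text{ problems}\}. \tag{4}$$
The exceptional problems are not known in advance. We have $S^{(0)}=S$, while $S^{(r)}$ is in general not convex for $r\ge1$.

The closest earlier work on outliers concerns finite-dimensional or linear problems. Matoušek [9] studied optimization with few violated constraints in fixed dimension. Har-Peled et al. [10] considered large-margin linear separation with outliers, and Haddock et al. [11] considered corrupted linear systems. Gupta and Vaidya [12] identified the redundancy needed for exact convex minimization with faulty agents, and Zhu et al. [13] used a related condition for constrained consensus.

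We prove three kinds of results.

- Theorems 1 and 2 extend the convergence theorems of [5] from $r=0$ to every $r$. The limit is the nearest point of $S^{(r)}$ when that point is unique. Under a redundancy condition of the type used in [12], the $r$ outliers need satisfy no hypothesis at all.
- Theorem 3 bounds the number of iterations needed to find an approximate solution. With $r$ violations allowed, the bound is $O_r((R/\varepsilon)^{r+2})$ parallel iterations, independently of $m$ and of the dimension. Here $R\ge\varepsilon$ bounds the distance from $x_0$ to $S^{(r)}$.
- Theorem 4 gives a matching lower bound for deterministic methods, for fixed $r$ and in the parameter range stated in the abstract.

The contribution lies in the case $r\ge1$. The complexity analysis adapts the weighted majority idea of Littlestone and Warmuth [14], together with the passage to a well-spread subfamily familiar from work on sunflowers [15]. The switching rule is a form of hysteresis [16], and the lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [17].

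Section 2 collects the assumptions and two lemmas. Section 3 presents and analyzes the algorithms. Section 4 constructs the worst-case example.

## 2. Preliminaries

The symbol $\to$ denotes norm convergence. For a nonempty closed convex set $D$, the metric projection satisfies
$$\|v-P_Dx\|^2+\|P_Dx-x\|^2\le\|v-x\|^2,\quad\forall x\in H,\ v\in D. \tag{5}$$

We index the problems by $I=\{1,\dots,m\}$ and call them *members*. Either $N$ or $M$ may be zero. Member $j$ has a solution set $S_j$ and is accessed through an operator $U_j:C\to C$. Computing one value $U_jx$ is called an *evaluation*. Put
$$e_j(x)=\|x-U_jx\|,\qquad Q_j(x)=\{v\in H:\|v-U_jx\|\le\|v-x\|\}.$$
We call $e_j(x)$ a *residual*, and $Q_j(x)$ a *cut with label $j$*. If $e_j(x)>0$, then
$$Q_j(x)=\{v:\langle g,v-x\rangle\ge e_j(x)/2\},\qquad g=\frac{U_jx-x}{e_j(x)}. \tag{6}$$
In all cases, $\operatorname{dist}(x,Q_j(x))=e_j(x)/2$.

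For $0\le s<m$, let $\operatorname{res}_s(x)$ be the $(s+1)$-th largest of $e_1(x),\dots,e_m(x)$. Thus $\operatorname{res}_s(x)\le\varepsilon$ means that at most $s$ residuals exceed $\varepsilon$.

The attractive points of $U_j$ in $C$ (see [18]) form the closed convex set
$$A_j=C\cap\bigcap_{x\in C}Q_j(x).$$
Let $A^{(r)}$ be the set of points of $C$ that lie in all but at most $r$ of the sets $A_j$.

**Definition 1.** *Member $j$ is said to be:*

*(i) closed if $x_k\to p$ and $U_jx_k\to p$ imply $p\in S_j$;*

*(ii) regular if it is closed and $S_j\subset A_j$.*

Every point of $A_j$ is fixed by $U_j$. Hence $S_j=A_j$ for a regular member, and $S^{(r)}=A^{(r)}$ when all members are regular.

For the fixed point problem of $T:C\to C$, we take $U=T$. This member is closed if $T$ is continuous, or if $\mathrm{Id}-T$ is demiclosed at $0$. It is regular if, in addition, $T$ is quasi-nonexpansive, that is, $\|Tx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in Fix(T)\neq\emptyset$.

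For a bifunction with $f(x,x)=0$, we use the following assumptions:

**(B1)** $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$;

**(B2)** if $x_k\to x$ in $C$, then $f(x_k,\cdot)\to f(x,\cdot)$ uniformly on bounded subsets of $C$.

The hypotheses of [5] imply both. Indeed, (B2) follows from joint weak continuity because bounded sequences have weakly convergent subsequences. Also, (B1) and (B2) hold for $f(x,y)=\langle Bx,y-x\rangle$ whenever $B:C\to H$ is norm continuous. Together, they make $f$ jointly lower semicontinuous.

A *Minty solution* is a point $q\in C$ with $f(v,q)\le0$ for all $v\in C$. The bifunction is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. In that case, every solution of (1) is a Minty solution.

Fix $\rho>0$, and let $y=y(x)$ be given by (2). Either of the following operators may be used.

**(E)** Suppose that $L_1,L_2>0$, that $\rho<\min\{1/(2L_1),1/(2L_2)\}$, and that
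$$f(a,b)+f(b,c)\ge f(a,c)-L_1\|a-b\|^2-L_2\|b-c\|^2,\quad\forall a,b,c\in C.$$
Put $Ux=z$, with $z$ as in (2).

**(L)** No Lipschitz-type condition is assumed. If $y=x$, put $Ux=x$. Otherwise, take the largest $t\in\{1/2,1/4,\dots\}$ for which $v=(1-t)x+ty$ satisfies $f(v,y)\le\frac12f(x,y)$. Let $Ux$ be the projection of $x$ onto $\{u\in C:f(v,u)\le0\}$.

Operator (L) combines a linesearch in the style of [2] with the sublevel sets used in [19]. The next lemma is of a standard kind, and we prove it under the present assumptions.

**Lemma 1.** *Let $f$ satisfy (B1) and (B2), and let $U$ be given by (E) or (L). Then the member is closed, and every Minty solution is an attractive point of $U$. In particular, the member is regular if $f$ is pseudomonotone. In case (E),*
$$(1-\chi)\|x-y(x)\|\le\|x-Ux\|,\qquad\chi=\sqrt{\rho L_1/(1-\rho L_2)}<1. \tag{7}$$

**Proof.** The optimality condition for $y=y(x)$ is
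$$\rho[f(x,v)-f(x,y)]\ge\langle x-y,v-y\rangle,\quad\forall v\in C. \tag{8}$$
Thus $\rho f(x,y)\le-\|x-y\|^2$, and $y(x)=x$ implies $x\in EP(f,C)$.

We first show that $y(\cdot)$ is continuous. Let $x_k\to x$, and let $h_k$ and $h$ be the objectives defining $y(x_k)$ and $y=y(x)$. By (B2), $h_k\to h$ uniformly on bounded sets. Fix $t>0$. If $\|y(x_k)-y\|>t$, let $v_k$ be the point of the segment $[y,y(x_k)]$ at distance $t$ from $y$. Convexity gives $h_k(v_k)\le h_k(y)$, whereas $h(v_k)\ge h(y)+t^2/2$. This is impossible for large $k$.

*Case (E).* Add (8), taken at $z$, to the optimality condition
$$\rho[f(y,v)-f(y,z)]\ge\langle x-z,v-z\rangle.$$
The Lipschitz-type condition then gives, for all $v\in C$,
$$\|z-v\|^2\le\|x-v\|^2-(1-2\rho L_1)\|x-y\|^2-(1-2\rho L_2)\|y-z\|^2+2\rho f(y,v).$$
So Minty solutions are attractive. Taking $v=y$ yields $\|y-z\|\le\chi\|x-y\|$, and (7) follows. If $x_k\to p$ and $Ux_k\to p$, then (7) and continuity give $y(p)=p$.

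*Case (L).* If $y\ne x$, then $f(x,y)<0$, so the linesearch terminates by (B2). The sublevel set is closed and convex, and it contains $v$ and every Minty solution. By (5), Minty solutions are attractive.

Let $x_k\to p$ and $Ux_k\to p$, and suppose that $y:=y(p)\ne p$. Then $y_k:=y(x_k)\to y$, and $f(x_k,y_k)\le-\gamma$ for some $\gamma>0$ and all large $k$. By (B2), there is a ball about $p$ on which
$$|f(\cdot,y_k)-f(p,y_k)|\le\gamma/4\quad\text{for all }k.$$
For large $k$, the linesearch test therefore succeeds whenever the trial point lies in this ball. Hence the accepted steps are bounded away from zero, and along a subsequence they equal a constant $t$. The accepted points then converge to $v=(1-t)p+ty$. Joint lower semicontinuity gives $f(v,y)\le-\gamma/2$ and $f(v,p)\le0$. By convexity, $f(v,v)<0$, a contradiction. □

The second lemma is combinatorial. For a family $\mathcal G$ of weighted sets, $\omega(\mathcal G)$ denotes its total weight.

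**Lemma 2.** *Let $0\le r\le s<m$ and $0<\delta\le1$. Give the subsets of $I$ with at most $r$ elements nonnegative weights $\omega(F)$, with total $W>0$. Then one can construct a family $\mathcal G$ of sets of positive weight, and a set $E\subset I$ with $|E|\le s$, such that*
$$\omega(\{F\in\mathcal G:j\in F\})\le\delta\,\omega(\mathcal G),\quad\forall j\notin E, \tag{9}$$
$$\omega(\mathcal G)\ge W\Big(1+\frac{2r^2\min\{m,1/\delta\}}{s+1}\Big)^{-r}. \tag{10}$$

**Proof.** Discard the sets of weight zero. For $r=0$, take $\mathcal G=\{\emptyset\}$ and $E=\emptyset$. For $r\ge1$, put $a=\lfloor s/r\rfloor$. Then $ra\le s$ and $a\ge(s+1)/(2r)$.

Suppose first that $m\le1/\delta$. Partition $I$ into $n\le1+m/a$ blocks of size at most $a$. Every $F$ lies in one of at most $n^r$ unions of $r$ blocks, repetitions being allowed. For one such union $E$, the family $\mathcal G=\{F:F\subset E\}$ has weight at least $W/n^r$. This gives (9) and (10).

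Now suppose that $m>1/\delta$. Call $j$ *heavy* for a family if the inequality in (9) fails for that family. We choose disjoint sets $B_1,B_2,\dots\subset I$ of size $a$. Let $\mathcal G_l$ consist of the sets that meet each of $B_1,\dots,B_l$, so that $\mathcal G_0$ is the whole family.

If $\mathcal G_l$ has at most $s$ heavy indices, stop, take $\mathcal G=\mathcal G_l$, and let $E$ be the set of these indices. This happens at $l=r$ at the latest, because every set in $\mathcal G_r$ lies in $B_1\cup\dots\cup B_r$.

Otherwise $l<r$, and more than $s-la\ge a$ heavy indices lie outside $B_1\cup\dots\cup B_l$. Let $B_{l+1}$ consist of $a$ of them. Counting incidences gives
$$r\,\omega(\mathcal G_{l+1})\ge\sum_{j\in B_{l+1}}\omega(\{F\in\mathcal G_l:j\in F\})>a\delta\,\omega(\mathcal G_l).$$
Each of the at most $r$ steps thus divides the weight by at most $2r^2/((s+1)\delta)$. This proves (10). □

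## 3. Main Result

Fix $0\le r<m$. Both algorithms keep a list of labelled cuts. Let $I_k$ be the set of labels stored before iteration $k$, and put
$$\mathcal F_k=\{F\subset I_k:|F|\le r\}.$$
For $F\subset I$, let $C_k^F$ be the intersection of $C$ with all cuts stored before iteration $k$ whose labels are *not* in $F$. Define
$$p_k^F=P_{C_k^F}(x_0),\qquad d_k^F=\|p_k^F-x_0\|,\qquad d_k=\min_{F\in\mathcal F_k}d_k^F,$$
with $d_k^F=+\infty$ if $C_k^F$ is empty. Thus $F$ is a guess at the set of outliers. We write $R_0=\operatorname{dist}(x_0,A^{(r)})$.

We begin with the cyclic algorithm, which makes one evaluation per iteration.

**RCSEM Algorithm (Robust Cyclic Shrinking Extragradient Method)**

**Initialization.** Choose $x_0\in C$ and $\theta\ge0$. Start with an empty list and $k=0$.

**Step 1.** If $k\ge1$ and $d_k^{F_{k-1}}\le(1+\theta)d_k$, keep $F_k=F_{k-1}$. Otherwise choose $F_k\in\mathcal F_k$ with $d_k^{F_k}=d_k$. Set $x_k=p_k^{F_k}$.

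**Step 2.** Let $n_k$ be the number of indices $l<k$ with $F_l=F_k$, and put $j_k=(n_k\bmod m)+1$.

**Step 3.** Store $Q_{j_k}(x_k)$, increase $k$ by one, and return to Step 1.

The following lemma does not depend on which cuts are stored, so it applies to both algorithms.

**Lemma 3.** *Suppose that $A^{(r)}\ne\emptyset$. Then $\{d_k\}$ is nondecreasing and $d_k\le R_0$, so Step 1 is well defined. If $l\ge k$ and $C_l^F\ne\emptyset$, then*
$$\|p_l^F-p_k^F\|^2\le(d_l^F)^2-(d_k^F)^2. \tag{11}$$
*Consequently, $\{p_k^F\}$ converges strongly whenever $\{d_k^F\}$ is bounded.*

**Proof.** Since $C_k^F=C_k^{F\cap I_k}$, the number $d_k$ is the minimum of $d_k^F$ over all $F\subset I$ with $|F|\le r$. The sets $C_k^F$ decrease with $k$, so $d_k^F$ and $d_k$ are nondecreasing.

For $q\in A^{(r)}$, the set $F=\{j:q\notin A_j\}$ has at most $r$ elements, and $q\in C_k^F$ for all $k$. Hence $d_k\le R_0$. Finally, (11) follows from (5) and $p_l^F\in C_k^F$. It shows that $\{p_k^F\}$ is Cauchy when $\{d_k^F\}$ is bounded. □

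For $G\subset I$, write $S_G=C\cap\bigcap_{j\in G}S_j$.

**Theorem 1.** *Let $\{x_k\}$ be generated by RCSEM.*

*(i) Suppose that $A^{(r)}\ne\emptyset$. Then $\operatorname{dist}(x_k,\Omega)\to0$ for a finite set $\Omega\subset C$. Every $p\in\Omega$ solves all but at most $r$ of the closed members and satisfies $\|p-x_0\|\le(1+\theta)R_0$. If $\theta>0$, then $\Omega$ is a singleton, so $\{x_k\}$ converges strongly.*

*(ii) Suppose that $\theta=0$, that all members are regular, and that $S^{(r)}\ne\emptyset$. Then every point of $\Omega$ is a nearest point of $S^{(r)}$ to $x_0$. If the nearest point is unique, $\{x_k\}$ converges strongly to it.*

*(iii) Suppose that $\theta=0$, and that some set $G$ of at least $m-r$ regular members satisfies $S_G\ne\emptyset$ and*
$$P_{S_{G\setminus F}}(x_0)=P_{S_G}(x_0)\quad\text{whenever }|F|\le r. \tag{12}$$
*Then $x_k\to P_{S_G}(x_0)$, whatever the operators $U_j$ with $j\notin G$ may be.*

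**Proof.** (i) Let $\mathcal F_\infty$ be the finite collection of sets that occur infinitely often in $\{F_k\}$. For $F\in\mathcal F_\infty$, we have $d_k^F\le(1+\theta)R_0$ for infinitely many $k$, and hence for all $k$. By Lemma 3, $p_k^F$ converges to a point $p^F$ with $\|p^F-x_0\|\le(1+\theta)R_0$. Put
$$\Omega=\{p^F:F\in\mathcal F_\infty\}.$$
Since $F_k\in\mathcal F_\infty$ for all large $k$, we get $\operatorname{dist}(x_k,\Omega)\to0$.

Fix $F\in\mathcal F_\infty$ and $j\notin F$. Whenever $F_k=F$ and $Q_j(x_k)$ is stored in iteration $k$, we have $p_{k+1}^F\in Q_j(x_k)$. Therefore
$$e_j(x_k)\le2\|p_{k+1}^F-p_k^F\|. \tag{13}$$
By Step 2, there are infinitely many such $k$. Along them, $x_k\to p^F$ and $U_jx_k\to p^F$. Thus $p^F\in S_j$ if member $j$ is closed.

Now let $\theta>0$, and put $d_\infty=\lim d_k$. If $\{F_k\}$ is not eventually constant, some set $F$ is both newly chosen and abandoned infinitely often. Each time it is newly chosen, $d_k^F=d_k$. By monotonicity, $d_k^F\le d_\infty$ for all $k$. Abandoning $F$ in iteration $k$ then requires
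$$(1+\theta)d_k<d_k^F\le d_\infty,$$
which is impossible for large $k$. Hence $\mathcal F_\infty$ has one element.

(ii) Here $A^{(r)}=S^{(r)}$. By (i), every $p\in\Omega$ lies in $S^{(r)}$ and satisfies $\|p-x_0\|\le\operatorname{dist}(x_0,S^{(r)})$.

(iii) Put $x^*=P_{S_G}(x_0)$. Since $S_G\subset A^{(r)}$, we have $R_0\le\|x^*-x_0\|$. For $F\in\mathcal F_\infty$, the proof of (i) gives $p^F\in S_{G\setminus F}$ and $\|p^F-x_0\|\le\|x^*-x_0\|$. By (12), $p^F=x^*$. □

**Remark 1.** For $r=0$, part (ii) and Lemma 1 give the conclusion $x_k\to P_S(x_0)$ of [5], without weak continuity, demiclosedness or, if (L) is used, a Lipschitz-type condition. The Ishikawa steps of [5] are not needed.

For $r\ge1$, no method can achieve (iii) if (12) is assumed only for $|F|\le r-1$. To see this, take $r$ mappings identically equal to $a$ and $r$ mappings identically equal to $b\ne a$. Either group could then be $G$.

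We turn to the parallel algorithm. Examining the guesses $F$ one at a time leads to a factor of order $m^r$ in the number of iterations. To avoid this, the algorithm also tests a weighted average of the points $p_k^F$. One cut at this average makes progress on many guesses at once.

**RPSEM Algorithm (Robust Parallel Shrinking Extragradient Method)**

**Initialization.** Choose $x_0\in C$, $\theta\ge0$ and an integer $s$ with $r\le s<m$. Start with an empty list, $b_0=+\infty$ and $k=0$. When $j$ becomes the $n$-th distinct label in the list, assign it the number $\alpha_j=n^{-2}$. Write $\alpha(F)=\prod_{j\in F}\alpha_j$.

**Step 1.** Determine $F_k$ and $x_k$ as in RCSEM.

**Step 2.** Compute $U_jx_k$ for all $j\in I$. Store the cuts $Q_j(x_k)$ of $r+1$ members with the largest residuals.

**Step 3.** If $k=0$ or $b_k=0$, put $w_k=x_k$ and go to Step 6. Otherwise define
$$\varepsilon_k=2^{\lfloor\log_2(b_k/2)\rfloor},\qquad D_k=2^{\lceil\log_2d_k\rceil},\qquad\kappa_k=D_k/\varepsilon_k,$$
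and, for $F\in\mathcal F_k$,
$$\omega_k(F)=\begin{cases}\alpha(F)\exp\big(-(d_k^F)^2/(\varepsilon_kD_k)\big),&d_k^F\le D_k,\\0,&d_k^F>D_k.\end{cases}$$
All other sets have weight zero.

**Step 4.** Apply Lemma 2 with $\delta=1/(6\kappa_k)$ to obtain $\mathcal G_k$ and $E_k$. Put
$$w_k=\frac1{\omega_k(\mathcal G_k)}\sum_{F\in\mathcal G_k}\omega_k(F)\,p_k^F.$$

**Step 5.** Compute $U_jw_k$ for all $j\in I$. Store $Q_j(w_k)$ for one index $j$ that maximizes $e_j(w_k)$ over $I\setminus E_k$.

**Step 6.** Put $b_{k+1}=\min\{b_k,\operatorname{res}_s(x_k),\operatorname{res}_s(w_k)\}$, increase $k$ by one, and return to Step 1.

Thus $b_k$ is the smallest value of $\operatorname{res}_s$ at the points tested in the first $k$ iterations.

**Theorem 2.** *If $A^{(r)}\ne\emptyset$, then RPSEM is well defined and $\operatorname{res}_r(x_k)\to0$. Moreover, all three assertions of Theorem 1 hold for RPSEM.*

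**Proof.** Every $F$ with $|F|\le r$ misses one of the $r+1$ labels stored in iteration $0$. So, for $k\ge1$,
$$d_k\ge\tfrac12\operatorname{res}_r(x_0)\ge\tfrac12\operatorname{res}_s(x_0)\ge\tfrac12b_k.$$
When $b_k>0$, it follows that $D_k$ is defined and $\kappa_k\ge1$. A set attaining $d_k$ has positive weight, so Lemma 2 applies. Also, $w_k\in C$ by convexity.

One of the labels stored in Step 2 lies outside $F_k$, and each of these labels has a residual at least as large as that of every unselected label. Hence $\max_{j\notin F_k}e_j(x_k)$ is attained by a label stored in Step 2. Consequently, (13) holds for *every* $j\notin F$ whenever $F_k=F\in\mathcal F_\infty$. This gives $\operatorname{res}_r(x_k)\to0$, and the rest of the proof of Theorem 1 applies unchanged. □

To estimate $b_k$, put
$$W_k=\omega_k(\mathcal F_k),\qquad\Pi_k=\prod_{j\in I_{k+1}\setminus I_k}(1+\alpha_j).$$
Since $\prod_{n\ge1}(1+n^{-2})=\sinh(\pi)/\pi<4$, we have
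$$W_k<4,\qquad\prod_{k\ge0}\Pi_k<4. \tag{14}$$

**Lemma 4.** *Suppose that $A^{(r)}\neq\emptyset$, $k\ge1$, $b_{k+1}>0$ and $\kappa_{k+1}=\kappa_k$. Put $\mu_k=\omega_k(\mathcal G_k)/W_k$. Then*
$$W_{k+1}\le\Pi_kW_k\exp\Big(-\frac{\mu_k}{128\kappa_k}\Big).$$

**Proof.** The numbers $\varepsilon_k$ are nonincreasing and the numbers $D_k$ are nondecreasing. Hence $\varepsilon_{k+1}=\varepsilon_k$ and $D_{k+1}=D_k$.

Let $j$ be the label chosen in Step 5. Since $|E_k|\le s$,
$$e_j(w_k)\ge\operatorname{res}_s(w_k)\ge b_{k+1}\ge2\varepsilon_k.$$
By (6), there is a unit vector $g$ such that
$$\langle g,v-w_k\rangle\ge\varepsilon_k,\quad\forall v\in Q_j(w_k). \tag{15}$$

For $F\in\mathcal G_k$, define
$$Y_F=\varepsilon_k-\langle g,p_k^F-w_k\rangle,\qquad Z_F=\begin{cases}\max\{Y_F,0\},&j\notin F,\\0,&j\in F.\end{cases}$$
Let $\mathbb E$ denote the $\omega_k$-weighted mean over $\mathcal G_k$. The definition of $w_k$ gives $\mathbb EY_F=\varepsilon_k$. Both $p_k^F$ and $w_k$ lie within $D_k$ of $x_0$, and $\varepsilon_k\le D_k$. Therefore $Y_F\le3D_k$. Since $j\notin E_k$, inequality (9) yields
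$$\mathbb EZ_F\ge\varepsilon_k-\frac{3D_k}{6\kappa_k}=\frac{\varepsilon_k}2. \tag{16}$$

We claim that
$$(d_{k+1}^F)^2\ge(d_k^F)^2+Z_F^2,\quad\forall F\in\mathcal G_k. \tag{17}$$
This is clear if $Z_F=0$ or $C_{k+1}^F=\emptyset$. Otherwise $p_{k+1}^F\in Q_j(w_k)$, and (15) gives $\langle g,p_{k+1}^F-p_k^F\rangle\ge Z_F$. Now (17) follows from (11).

Next, for $0\le Z\le3D_k$,
$$1-\exp\Big(-\frac{Z^2}{\varepsilon_kD_k}\Big)\ge\frac{Z-\varepsilon_k/4}{8D_k}. \tag{18}$$
Indeed, the right side is nonpositive if $Z\le\varepsilon_k/4$. Otherwise $Z^2/(\varepsilon_kD_k)\ge Z/(4D_k)$, and we use $1-e^{-t}\ge t/2$ on $[0,1]$.

By (16)–(18), the family $\mathcal G_k$ loses at least the fraction $1/(32\kappa_k)$ of its weight. No other set in $\mathcal F_k$ gains weight. Thus
$$\omega_{k+1}(\mathcal F_k)\le W_k\Big(1-\frac{\mu_k}{32\kappa_k}\Big).$$

It remains to count the new sets. Each $F\in\mathcal F_{k+1}\setminus\mathcal F_k$ is uniquely of the form $F'\cup F''$, where $F'\in\mathcal F_k$ and $\emptyset\ne F''\subset I_{k+1}\setminus I_k$. Since $d_{k+1}^F\ge d_k^F=d_k^{F'}$, we have
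$$\omega_{k+1}(F)\le\alpha(F'')\,\omega_k(F').$$
The new sets therefore have total weight at most $(\Pi_k-1)W_k$. Using $\Pi_k<4$, we conclude that
$$W_{k+1}\le W_k\Big(\Pi_k-\frac{\mu_k}{32\kappa_k}\Big)\le\Pi_kW_k\Big(1-\frac{\mu_k}{128\kappa_k}\Big).$$
The assertion follows from $1-t\le e^{-t}$. □

For $0<\varepsilon\le R$, write
$$\tau=\frac R\varepsilon,\qquad\Lambda=\Big(1+\frac{\min\{m,\tau\}}{s+1}\Big)^r. \tag{19}$$

**Theorem 3.** *For every $r\ge0$, there is a constant $\overline c_r$ with the following property. Let $U_1,\dots,U_m:C\to C$ be arbitrary operators with $A^{(r)}\ne\emptyset$. Let $R\ge R_0$ and $0<\varepsilon\le R$. Then, within its first $\overline c_r\tau^2\Lambda$ iterations, RPSEM tests a point $x\in\{x_k,w_k\}$ with $\operatorname{res}_s(x)\le\varepsilon$. This takes at most $2\overline c_r\,m\tau^2\Lambda$ evaluations.*

**Proof.** Suppose that $K\ge1$ and $b_K>\varepsilon$. For $1\le k\le K$, we have $\varepsilon_k>b_k/4>\varepsilon/4$ and $D_k<2R$. So $\kappa_1,\dots,\kappa_K$ is a nondecreasing sequence of powers of two in $[1,8\tau)$. By (10),
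$$\mu_k^{-1}\le\Gamma:=(1+96r^2)^r\Lambda.$$

Each iteration stores at most $r+2$ cuts, so $|I_k|\le(r+2)K$. The weight of a set attaining $d_k$ therefore gives
$$W_k\ge((r+2)K)^{-2r}e^{-\kappa_k}. \tag{20}$$

Suppose that $\kappa_k=\kappa$ for $\ell$ consecutive indices in $\{1,\dots,K\}$. Apply Lemma 4 to the $\ell-1$ transitions between them. By (14) and (20),
$$((r+2)K)^{-2r}e^{-\kappa}\le16\exp\Big(-\frac{\ell-1}{128\kappa\Gamma}\Big).$$
Consequently,
$$\ell\le129\,\kappa\Gamma\big(8\tau+3+2r\ln((r+2)K)\big).$$
The possible values of $\kappa$ have sum less than $16\tau$. Adding the last inequality over these values gives
$$K\le B(\tau+\ln K),\qquad B=c_r\tau\Lambda,$$
where $c_r\ge1$ depends only on $r$.

Since $\ln K\le K/(2B)+\ln(2B)$, we obtain $K\le2B(\tau+\ln(2B))$. Moreover,
$$\ln(2B)\le\ln(2c_r)+\ln\tau+r\ln(1+\tau)\le(\ln(2c_r)+r+1)\tau.$$
Hence $K\le c_r'\tau^2\Lambda$, with $c_r'$ depending only on $r$. Since $\tau^2\Lambda\ge1$, we may take $\overline c_r=c_r'+1$. Each iteration uses at most $2m$ evaluations. □

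**Remark 2.** RPSEM uses neither $R$ nor $\varepsilon$. For $s=r$, it needs $O_r(\tau^{r+2})$ iterations, however large $m$ is. If $s\ge\tau$ violations are acceptable, the bound falls to $O_r(\tau^2)$, which is the order given by telescoping (11) when $r=0$. For a bifunction treated by (E), inequality (7) converts the result into a bound on the usual residual $\|x-y(x)\|$.

Theorem 3 counts evaluations only. Iteration $k$ also requires up to $(1+\min\{m,(r+2)k\})^r$ projections onto intersections of $C$ with half-spaces. The algorithms are therefore intended for small $r$.

## 4. A Worst-Case Example

We now compare RPSEM with all deterministic methods. Such a method successively chooses a member $j$ and a point $x$, and receives $U_jx$. Its choices and its final output may depend arbitrarily on the earlier answers and on $m,r,s,R,\varepsilon$. The example consists of fixed point problems only, and each of its mappings satisfies the assumptions of [5].

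**Theorem 4.** *Let $H$ be infinite-dimensional, $C=H$ and $x_0=0$. Let $0\le r\le s$, $m\ge4(s+1)$ and $\tau=R/\varepsilon\ge10(r+1)^{3/2}$. Put*
$$\underline c_r=\frac1{256(r+1)\big(8(r+1)^{3/2}\big)^r}.$$
*For every deterministic method that makes at most $\underline c_r\,m\tau^2\Lambda$ evaluations, there are Lipschitz quasi-nonexpansive mappings $T_1,\dots,T_m$, with every $\mathrm{Id}-T_j$ demiclosed at $0$, such that $\operatorname{dist}(x_0,S^{(r)})\le R$ and the output $\bar x$ satisfies $\operatorname{res}_s(\bar x)>\varepsilon$.*

**Proof.** By scaling, we may assume that $R=\sqrt{r+1}$. Then $\varepsilon\le1/(10(r+1))$. Put
$$n=\Big\lfloor\frac{\min\{m,1/\varepsilon\}}{2(r+1)}\Big\rfloor,\qquad\beta=\min\Big\{1,\frac{s+1}n\Big\}^r,\qquad\nu=\Big\lfloor\frac m{256\beta\varepsilon^2}\Big\rfloor.$$
We have $n\ge2$ and
$$rn\le\frac m2,\qquad rn\varepsilon\le\frac12,\qquad n\ge\frac{\min\{m,\tau\}}{4(r+1)^{3/2}}.$$
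The last inequality gives $1/\beta\ge(8(r+1)^{3/2})^{-r}\Lambda$. So the method makes at most $\nu$ evaluations. Set $\eta=\min\{\varepsilon,(2\nu+2)^{-1/2}\}$.

*The answers.* Choose orthonormal vectors $a_{l,i}$, for $1\le l\le r$ and $1\le i\le n$. Let $rn$ of the mappings be the projections onto the half-spaces $\{x:\langle a_{l,i},x\rangle\le0\}$. The other $h=m-rn$ mappings are called *hidden*. Note that $h-s-1\ge m/4$.

For $x\in H$, put
$$J(x)=\{(l,i):\langle a_{l,i},x\rangle>\varepsilon\},\qquad u_x=\sum_{(l,i)\notin J(x)}a_{l,i}.$$
Thus $J(x)$ lists the projections whose residuals at $x$ exceed $\varepsilon$, and
$$\langle u_x,x\rangle\le rn\varepsilon\le\tfrac12. \tag{21}$$

When a point $x$ is first submitted to a hidden mapping, choose a unit vector $v_x$ orthogonal to $x$, to all $a_{l,i}$, and to all previously chosen vectors $v_{x'}$. Put $g_x=v_x+4\varepsilon u_x$. Then
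$$1\le\|g_x\|^2\le1+16\varepsilon^2rn\le1+8\varepsilon<2.$$
Repeated queries receive their earlier answers. New queries to hidden mappings are answered as follows.

- If $|J(x)|>s$, every hidden mapping returns $x+\eta v_x$.
- If $|J(x)|\le s$, the first $h-s-1$ distinct hidden mappings queried at $x$ return $x+\eta v_x$. The remaining $s+1$ return $x+2\varepsilon g_x$.

After the method stops, query all hidden mappings at $\bar x$ by the same rule. In both cases, at least $s+1$ residuals at $\bar x$ exceed $\varepsilon$. It remains to realize these answers by admissible mappings.

*The solution.* Let $X$ be the set of points submitted to hidden mappings, so that $|X|\le\nu+1$. Call $x\in X$ *marked* if the answer $x+2\varepsilon g_x$ was given there under the second rule. Each marked point other than $\bar x$ has cost the method at least $m/4$ evaluations. Hence there are at most $4\nu/m+1$ marked points.

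Say that a marked point $x$ *covers* $(i_1,\dots,i_r)\in\{1,\dots,n\}^r$ if $(l,i_l)\in J(x)$ for all $l$. For $r=0$, every marked point covers the empty tuple. Since $|J(x)|\le s$, each marked point covers at most the fraction $\beta$ of all tuples. By averaging, we can fix a tuple that is covered by at most $4\beta\nu/m+1$ marked points.

Put $\lambda_x=4\varepsilon$ for these marked points, and $\lambda_x=\eta$ for all other $x\in X$. Define
$$q=\sum_{l=1}^ra_{l,i_l}+\sum_{x\in X}\lambda_xv_x.$$
Then
$$\|q\|^2\le r+(\nu+1)\eta^2+16\varepsilon^2\Big(\frac{4\beta\nu}m+1\Big)\le r+\frac12+\frac14+\frac{16}{100}<R^2.$$

We claim that every answer $y$ of a hidden mapping at a point $x$ satisfies
$$\|y-q\|<\|x-q\|. \tag{22}$$
For $y=x+\eta v_x$, this follows from $\langle v_x,q-x\rangle=\lambda_x>\eta/2$.

For $y=x+2\varepsilon g_x$, it suffices to show that $\langle g_x,q-x\rangle\ge2\varepsilon$, because $\|g_x\|^2<2$. By (21),
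$$\langle g_x,q-x\rangle\ge\lambda_x+4\varepsilon\Big(\#\{l:(l,i_l)\notin J(x)\}-\frac12\Big).$$
If $x$ covers the chosen tuple, then $\lambda_x=4\varepsilon$. If it does not, the cardinality on the right is at least one. In either case the right side is at least $2\varepsilon$, which proves (22).

*The mappings.* Fix a hidden mapping. Let $\xi_t$ be the finitely many distinct points at which it was queried, and let $y_t$ be its answers. By (22), there is $\sigma>0$ such that the closed balls of radius $\sigma$ about the $\xi_t$ are disjoint and
$$\|y_t-q\|+\sigma<\|\xi_t-q\|\quad\text{for all }t.$$
Define
$$Tx=q+\sum_t\max\Big\{0,1-\frac{\|x-\xi_t\|}\sigma\Big\}(y_t-q).$$
This mapping is Lipschitz and reproduces the answers. It satisfies $Tq=q$, and $\|Tx-q\|<\|x-q\|$ for $x\ne q$. Hence it is quasi-nonexpansive, with $Fix(T)=\{q\}$. It is continuous and has relatively compact range, so $\mathrm{Id}-T$ is demiclosed at $0$.

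The half-space projections are nonexpansive and also satisfy the demiclosedness condition. Finally, $q$ is fixed by all the mappings except the $r$ projections indexed by $(l,i_l)$. Therefore $q\in S^{(r)}$ and $\operatorname{dist}(x_0,S^{(r)})\le R$. □

**Remark 3.** All members in this example are regular, so Theorem 3 applies to it. In the range of Theorem 4, the optimal deterministic number of evaluations is therefore $\Theta_r(m\tau^2\Lambda)$. If also $s=r$ and $m\ge\tau$, this equals $\Theta_r(m(R/\varepsilon)^{r+2})$, so each outlier raises the exponent by exactly one. The Lipschitz constants of the hidden mappings are not uniformly bounded, and the theorem makes no assertion about the smaller class of nonexpansive mappings.

## 5. Conclusions

Shrinking extragradient methods can work without a common solution of the whole family. If all members are regular and some point solves all but $r$ of them, both algorithms converge strongly to the nearest such point whenever it is unique. With $\theta>0$, they converge without uniqueness, at the price of the factor $1+\theta$ in the distance. Under the redundancy condition (12), the outliers may be arbitrary operators.

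For fixed $r$, the parallel algorithm has the optimal deterministic evaluation complexity in the range of Theorem 4. We have not determined the best dependence of the constants on $r$, or the optimal complexity for randomized methods or for nonexpansive mappings.
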